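# Perpetual rotation of the on-line partition in the Regional Adaptive algorithm

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* adaptive sampler; central limit theorem; limit cycle; Mahalanobis distance; Markov chain Monte Carlo

*MSC 2020:* Primary 65C40; secondary 62L20

**Abstract:** The OPRA sampler of Grenon-Godbout and Bédard divides the sample space by a hyperplane learned from running means and covariances. This hyperplane stabilizes in experiments, but we show that it need not do so. We study the sampler with two regions, one chain and regularized covariances, on a ball. In every dimension $d\ge2$ we construct strongly log-concave targets, arbitrarily close to a standard normal restricted to a large ball, for which the hyperplane almost surely rotates forever, from any initialization. Its angle grows like $\log t$, the largest possible order, and the central limit theorem fails for some polynomial. We also show that the partitioning rule has a fixed point for every target when $d$ is odd, whereas for even $d$ a weakly open set of targets on a large ball has none. Such examples exist for every positive amount of Mahalanobis weighting. Without weighting, and with a small enough separation threshold, every limit point of the hyperplanes is almost surely a fixed point.

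## 1. INTRODUCTION

Adaptive Markov chain Monte Carlo (MCMC) methods tune a Metropolis-Hastings sampler from its own output. The Adaptive Metropolis algorithm of Haario et al. [2001] learns a single proposal covariance. When no single covariance suits the whole target, the Regional Adaptive (RAPT) algorithm of Craiu et al. [2009] learns one in each region of a given partition. The RAPTOR algorithm of Bai et al. [2011] also learns the partition, by fitting a normal mixture.

Grenon-Godbout and Bédard [2021] proposed a cheaper method, called OPRA. Its frontier is a hyperplane perpendicular to the segment between the two regional means. It cuts this segment where the Mahalanobis distances to the two means agree; the variant OPRA$_0$ cuts it at the midpoint. The theoretical result of that paper is ergodicity on compact spaces, and a main step is that the angle between consecutive frontiers tends to zero. The authors also expect the frontier to reach an equilibrium with the regional means and covariances, and they see it do so in their examples. The natural strengthenings of their result would therefore be convergence of the frontier and a central limit theorem (CLT).

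In this paper, we show that both are false. The targets are small polynomial perturbations of a truncated spherical normal, the spherical normal being the first comparative test case of Grenon-Godbout and Bédard. Our results concern the two-region sampler on a ball described in Section 3.

- In every dimension $d\ge2$, there are such targets for which the frontier almost surely turns through an angle $(\omega+o(1))\log t$ by time $t$, with $\omega>0$, whatever the initialization (Theorem 1). No target produces more than $O(\log t)$ total movement (Lemma 1).
- For these targets, with the perturbation small enough, the normalized sums of some polynomial have no normal limit (Theorem 2).
- An equilibrium frontier always exists in odd dimension. In even dimension there may be none, even for a mixture of well-separated normal modes (Theorem 3).
- The weighting is responsible. The examples exist however little of it is used, while OPRA$_0$ with a small separation threshold always approaches its set of equilibria (Theorem 4).

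## 2. STABILIZATION IN THE LITERATURE

Ergodicity of an adaptive sampler does not require its parameters to converge (Roberts and Rosenthal [2007]). The usual CLTs do require convergence, of the parameters or of the averaged conditional variances; see Andrieu and Moulines [2006] and Laitinen and Vihola [2024], whose martingale decomposition we use. Convergence is generally obtained from a Lyapunov function. This is the approach of MacQueen [1967] for on-line $K$-means, and of Bardenet et al. [2015] for a sampler that adapts a relabelling cell. Theorem 4 carries MacQueen's argument over to OPRA$_0$.

Several negative results are known. Adaptation rules can be designed to destroy ergodicity (Łatuszyński et al. [2013]; Chimisov et al. [2018]), and adaptation can inflate the variance in a valid CLT (Atchadé [2010]). Here the rule is a published one, and only the target is chosen. We know of no earlier result on the convergence of the OPRA frontier.

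Outside MCMC, running averages that feed back on themselves are known to cycle in logarithmic time. The closest precedents are the example of Shapley [1964] for fictitious play and the rotating self-interacting diffusion of Benaïm et al. [2002]. In those models an asymmetric interaction can be prescribed. OPRA commutes with all rotations and reflections, so the asymmetry must come from the target.

## 3. FRAMEWORK

Let $\mathcal S$ be the closed ball of radius $R$ about the origin of $\mathbb R^d$, $d\ge2$. A *target* is a continuous, strictly positive density $\pi$ on $\mathcal S$, and $\pi(g)=\int g\pi$. A *frontier* is a pair $H=(u,b)$ with $\|u\|=1$ and $|b|<R$. It defines the regions $\mathcal S_1(H)=\{x\in\mathcal S:u^Tx\ge b\}$ and $\mathcal S_2(H)=\mathcal S\setminus\mathcal S_1(H)$. We call $u$ the normal and $b$ the offset, and put $\Pi_u=I-uu^T$. The letters $c,C$ denote positive constants that may change from line to line.

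This section describes the sampler and gives estimates valid for every target. The examples are built in Section 4 and analysed in Sections 5 to 7.

### 3.1. OPRA algorithm

Fix $\epsilon>0$, $s_d>0$, $\beta\in(0,1)$, a separation threshold $\delta\in(0,1/2]$ and a weight $\kappa\in[0,1]$. Write $H_t=(u(t),b(t))$ for the frontier at time $t$. The point $X_{t+1}$ is assigned, once and for all, to its region under $H_t$.

Let $\bar x_i(t)$ and $C_i(t)$ be the mean and covariance of the empirical distribution of the points assigned to region $i$. As in Haario et al. [2001], set $\Sigma_i(t)=s_d(C_i(t)+\epsilon I)$. Define $\bar x(t)$ and $\Sigma_S(t)$ likewise from all of $X_1,\dots,X_t$.

From $X_t=x\in\mathcal S_i(H_t)$, a candidate is drawn from
$$q_t(x,y)=(1-\beta)\sum_{j=1}^2\lambda_{i,j}(t)\,\mathcal N(y;x,\Sigma_j(t))+\beta\,\mathcal N(y;x,\Sigma_S(t))$$
and accepted by the Metropolis-Hastings rule. Here $\lambda_{i,j}=d_{i,j}/(d_{i,1}+d_{i,2})$, with $0/0=1/2$, and $d_{i,j}$ is the average squared displacement over past steps that started in region $i$ and used component $j$.

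The frontier is then computed from $a=\bar x_1-\bar x_2$ by
$$u=\frac a{\|a\|},\qquad b=u^T\{(1-k)\bar x_1+k\bar x_2\},\qquad k=\frac{1-\kappa}2+\frac{\kappa\,\sigma_1}{\sigma_1+\sigma_2},\tag{1}$$
where $\sigma_i^{-2}=u^T(C_i+\epsilon I)^{-1}u$. The case $\kappa=1$ is OPRA, and $\kappa=0$ is OPRA$_0$. As in Grenon-Godbout and Bédard [2021], the frontier is updated only when $\|a\|\ge\delta$.

An *initialization* consists of any $X_0\in\mathcal S$, frontier $H_0$, positive definite proposal covariances and pre-adaptation time $t_0$, with $\lambda_{i,j}(0)=1/2$. The initial parameters are used until the first $t\ge t_0$ at which all the averages above are defined. This time is almost surely finite.

It is convenient to collect the regional moments:
$$\Phi(H,x)=\big((1,x,xx^T)\mathbb 1_{\mathcal S_i(H)}(x)\big)_{i=1,2},\qquad Z_n=\frac1n\sum_{t<n}\Phi(H_t,X_{t+1}),\qquad F(H)=\pi(\Phi(H,\cdot)).$$
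These lie in the affine space $\mathcal A$ of pairs of triples (mass, vector, symmetric matrix) whose masses sum to one. Rule (1) is a map $Z\mapsto\mathcal H(Z)$. It is smooth on the open set where the masses are positive, the means differ and both $C_i+\epsilon I$ are positive definite.

Borrowing a term from Tarpey and Flury [1996], we call $H$ *self-consistent* if $\mathcal H(F(H))=H$. These are the equilibria of the partitioning process.

For moments of measures on $\mathcal S$, we have $k_*\le k\le1-k_*$ with $k_*=\sqrt\epsilon/(\sqrt\epsilon+\sqrt{R^2+\epsilon})$. The overall mean $\bar x$ lies between $\bar x_1$ and $\bar x_2$, so (1) gives
$$|b|\le R-k_*(R-\|\bar x\|).\tag{2}$$

### 3.2. Averaging

Let $\mathcal F_t$ be the history up to time $t$. The transition kernel has the form
$$P_tg(x)=g(x)+\int_{\mathcal S}p_t(x,y)\{g(y)-g(x)\}\,dy,\qquad c\le p_t\le C,\tag{3}$$
where $p_t(x,y)=\min\{q_t(x,y),\pi(y)q_t(y,x)/\pi(x)\}$.

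Let $\Gamma_t$ consist of $H_t$, the weights $\lambda_{i,j}(t)$ and the three proposal covariances. Put $\Delta_t=1/t+\|\Gamma_t-\Gamma_{t-1}\|$, and let $\mathcal D_t$ be the set of points whose region differs under $H_{t-1}$ and $H_t$. Its volume is at most $C\Delta_t$, and $|p_t-p_{t-1}|(x,y)\le C\Delta_t$ for $x,y\notin\mathcal D_t$.

On $\mathcal D_t$, consecutive kernels need not be close. We therefore count the visits to these sets, through
$$K_n=1+\sum_{t=1}^n\{\Delta_t+\mathbb 1_{\mathcal D_t}(X_t)\}.$$

**Lemma 1.** *Almost surely, $\sum_{t\le n}\Delta_t=O(\log n)$ and $K_n=o(n)$. On the event that $\|H_t-H_{t-1}\|=O(1/t)$, almost surely $K_n=O(n^{1/4})$.*

*Proof.* A running average of bounded terms changes by $O(1/j)$ at its $j$th update. All means, covariances and $d_{i,j}$ thus have total variation $O(\log n)$ up to time $n$. So does the frontier, because (1) is Lipschitz in the means and covariances on $\{\|a\|\ge\delta\}$.

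Each new term of $d_{i,j}$ has conditional mean at least $c$. By the martingale strong law, $d_{i,j}$ is eventually constant or has a positive lower limit. Hence the weights also have total variation $O(\log n)$.

Accepted moves cut time into sojourns. By (3) and the Borel-Cantelli lemma, those starting before $n$ have length $O(\log n)$. Suppose that $X_t\in\mathcal D_t$ during a sojourn starting at $s\ge1$. Then the distance from $X_s$ to the hyperplane $H_{s-1}$ is at most $C\sum_{j=s}^t\|H_j-H_{j-1}\|$.

Fix $p\in(0,1)$. The candidate at time $s$ falls within $s^{-p}$ of $H_{s-1}$ with conditional probability $O(s^{-p})$. By the conditional Borel-Cantelli lemma, this happens $O(n^{1-p})$ times up to $n$. In every other sojourn that contributes a visit, the frontier travels at least $cs^{-p}$, and there are $O(n^p\log n)$ such sojourns.

Taking $p=1/2$ gives $K_n=O(\sqrt n\log^2n)$. If the frontier has increments $O(1/t)$, only finitely many sojourns are of the second kind, and $p=4/5$ gives the last claim. ∎

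Call a sequence of $\mathcal F_t$-measurable functions $g_t$ on $\mathcal S$ *regular* if $|g_t|\le C$ and $|g_t-g_{t-1}|\le C(\Delta_t+\mathbb 1_{\mathcal D_t})$.

**Lemma 2.** *If $(g_t)$ is regular, so is $\hat g_t=\sum_{j\ge0}P_t^j(g_t-\pi(g_t))$. Moreover,*
$$\sum_{t<n}\{g_t(X_{t+1})-\pi(g_t)\}=\sum_{t<n}\xi_{t+1}+A_n,\qquad|A_n|\le CK_n,$$
*where $\xi_{t+1}=\hat g_t(X_{t+1})-P_t\hat g_t(X_t)$ are bounded martingale differences.*

*Proof.* Since $P_t(x,\cdot)\ge c\pi$, the kernel contracts centred functions by a factor $1-c$, both uniformly and in $L^1(\pi)$. Thus $\hat g_t$ is bounded, and $(I-P_t)\hat g_t=g_t-\pi(g_t)$. The centred function $\psi=\hat g_t-\hat g_{t-1}$ satisfies
$$(I-P_t)\psi=g_t-g_{t-1}-\pi(g_t-g_{t-1})+(P_t-P_{t-1})\hat g_{t-1}.$$
The right side is at most $C(\Delta_t+\mathbb 1_{\mathcal D_t})$ in absolute value, so $\pi(|\psi|)\le C\Delta_t$. By (3), $|\psi|\le C|(I-P_t)\psi|+C\pi(|\psi|)$, which proves regularity.

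The sequence $P_t\hat g_t=\hat g_t-g_t+\pi(g_t)$ is then regular too. Finally, $A_n=\sum_{t<n}\{P_t\hat g_t(X_t)-P_t\hat g_t(X_{t+1})\}$, and summation by parts bounds this by $CK_n$. ∎

Let $\mu$ be the mean of $\pi$. Applied to $\Phi(H_t,\cdot)$, the two lemmas give, almost surely,
$$Z_n=\frac1n\sum_{t<n}F(H_t)+o(1),\qquad\bar x(n)\to\mu.\tag{4}$$

We next show that the partition does not degenerate. Put $b_*=R-k_*(R-\|\mu\|)<R$, and
$$h_\pi(H)=\int_{\mathcal S_1(H)}u^T(x-\mu)\pi(x)\,dx,\qquad h_*=\min_{\|u\|=1,\ |b|\le b_*}h_\pi(H)>0.$$
Let $\delta_\pi>0$ be the minimum over $u$ of the conditional mean of $u^T(x-\mu)$, given that it is nonnegative. The conditional means of $\pi$ on the two sides of any frontier are at least $\delta_\pi$ apart.

Let $w(t)$ be the fraction of points assigned to region 1, and set $V(t)=t\,w(t)(1-w(t))\,a(t)$.

**Lemma 3.** *If $\delta<\delta_\pi$, then almost surely the frontier is updated infinitely often, $\limsup|b(t)|\le b_*$, and $\liminf\|V(t)\|/t\ge h_*$.*

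*Proof.* If updates stopped, (4) would give $\lim\|a(t)\|\ge\delta_\pi>\delta$, a contradiction. The second claim now follows from (2) and (4).

Let $\chi_s$ indicate that $X_s$ was assigned to region 1. Then $V(t)=\sum_{s\le t}(\chi_s-w(t))(X_s-\bar x(t))$, and hence
$$V(t+1)-V(t)=\frac t{t+1}(\chi_{t+1}-w(t))(X_{t+1}-\bar x(t)).$$
The normal $u(t+1)$ is either $u(t)$ or the direction of $V(t+1)$. In both cases $u(t+1)^TV(t+1)\ge u(t)^TV(t+1)$. Summing, and applying Lemma 2 to $g_t(x)=(\mathbb 1_{\mathcal S_1(H_t)}(x)-w(t))u(t)^T(x-\mu)$, we obtain
$$u(n)^TV(n)\ge\sum_{t<n}h_\pi(H_t)+o(n).\qquad∎$$

## 4. NEARLY NORMAL TARGETS

Fix $d$, $\epsilon$ and $\kappa\in(0,1]$. Let $\pi_0$ be the standard normal density restricted to $\mathcal S$ and renormalized, and let $F_0$ be the corresponding map $F$. Put $h=\pi_0(x_1\mathbb 1_{x_1>0})$. For large $R$, we have $\delta_{\pi_0}=2h>3/4$.

### 4.1. The spherical target

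Let $\nu$ be a probability measure on $[-B,B]$, with $B<R$. By symmetry, $\mathcal H\big(\int F_0(u,s)\nu(ds)\big)=(u,\tau(\nu))$ for a number $\tau(\nu)$ that does not depend on $u$. Write $\tau(s)$ when $\nu$ is the point mass at $s$, and let $\gamma=\tau'(0)$.

The next lemma says that any history of offsets in $[-B,B]$ produces an offset strictly inside that interval. It is what allows arbitrary initializations.

**Lemma 4.** *For all sufficiently large $R$, we have $0<\gamma<1$, and $|\tau(\nu)|<B$ whenever $0<B<R$ and $\nu$ is supported on $[-B,B]$.*

*Proof.* Let $Y=u^Tx$. The two regions weight its law by $\chi(y)=\nu((-\infty,y])$ and by $1-\chi(y)$. Denote the resulting means by $m_1>m_2$ and the variances by $v_1,v_2$. Then $\sigma_i^2=v_i+\epsilon$, and
$$\tau(\nu)=(1-\kappa)\frac{m_1+m_2}2+\kappa\,\frac{\sigma_2m_1+\sigma_1m_2}{\sigma_1+\sigma_2}.\tag{5}$$
By symmetry it suffices to prove $\tau(\nu)<B$, and we may assume $m_1>B$.

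*The untruncated case.* Suppose first that $Y$ is standard normal. Let $\rho(s)$ and $v(s)$ be its mean and variance given $Y>s$. Put
$$\ell(s)=\rho(s)-s,\qquad c(s)=1+\frac{v(s)}{\ell(s)^2}=\frac{1-s\ell(s)}{\ell(s)^2}.$$
The function $\rho$ is the normal hazard rate, and $v=1-\rho'$. Sampford [1953] proved that $0<\rho'<1$ and $\rho''>0$. Thus $\rho$ increases, while $\ell$ and $v$ decrease.

The function $c(s)$ is strictly increasing. To see this, scale the excess $Y-s$, given $Y>s$, to have mean one. Its second moment is $c(s)$, and its density $f_s$ on $(0,\infty)$ is the exponential of a quadratic. If $c(s)=c(s')$, then $\int(f_s-f_{s'})\log(f_s/f_{s'})=0$, which forces $f_s=f_{s'}$ and $s=s'$. So $c(s)$ is injective and continuous. It exceeds 1 and tends to 1 at $-\infty$, so it increases.

Write $c_B=c(B)$. We claim that
$$\ell(B)\le(2c_B-3)B+(2c_B-1)\rho(-B)\qquad(B\ge0).\tag{6}$$
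By monotonicity this reduces to a few values of the normal distribution function, given in Table 1.

| Range of $B$ | $\ell(B)\le$ | $c_B\ge$ | $\rho(-B)\ge$ | Right side $\ge$ |
|---|---|---|---|---|
| $[0,\,0.5]$ | 0.80 | 1.57 | 0.50 | 1.07 |
| $[0.5,\,1]$ | 0.65 | 1.57 | 0.28 | 0.66 |
| $[1,\,1.5]$ | 0.53 | 1.70 | 0.13 | 0.71 |
| $[1.5,\,\infty)$ | 0.53 | 1.70 | 0 | 0.60 |

TABLE 1: Verification of (6).

In region 2, the law of $B-Y$ is a mixture over $s\in[-B,B]$ of laws with mean $M_s=B+\rho(s)$ and variance $v(s)$. Let $M=M_{-B}=\ell(-B)$. By (6), the ratio $z=M_s/M$ lies in $[1,2c_B-1]$, where $-z^2+2c_Bz-c_B\ge c_B-1$. Also, $v(s)\le v(-B)<(c_B-1)M^2$. Therefore
$$M_s^2+v(s)<c_B(2MM_s-M^2).$$
Average over $s$, and use $2My-M^2\le y^2$ with $y=B-m_2$. This gives
$$v_2<(c_B-1)(B-m_2)^2,\qquad B-m_2\ge\ell(-B).$$

In region 1, the weight $\chi$ equals 1 above $B$. The additional weight below $B$ increases the mass and the integral of $(Y-B)^2$, and decreases the integral of $Y-B$. Since $m_1>B$, it follows that
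$$v_1\ge(c_B-1)(m_1-B)^2,\qquad m_1-B\le\ell(B).$$

Consequently $m_1-B<B-m_2$ and $(m_1-B)/\sigma_1<(B-m_2)/\sigma_2$. Both averages in (5) are thus smaller than $B$. Differentiating (5) at a point mass gives, with $q=\rho(0)^2=0.636\ldots$,
$$\gamma=q+\frac{\kappa q(2q-1)}{2(1-q+\epsilon)}\in(0.63,\,0.88).$$

*Truncation.* Under $\pi_0$, the density of $Y$ is the normal density times a factor that is nonincreasing in $|y|$. As $R\to\infty$, this factor tends to 1 in $C^1$ on compact sets. Hence $\gamma$ converges to the value above, and $\tau(\nu)=\gamma\int s\,\nu(ds)+O(B^2)$ uniformly in large $R$. This settles $B\le B_1$, for some fixed $B_1>0$.

Let $k_0=\sqrt\epsilon/(\sqrt\epsilon+\sqrt{2+\epsilon})$, and suppose that $B\ge1/k_0>2$. Since $\pi_0(Y^2)\le1$ and $m_1>2$, region 1 has mass at most $1/4$. Thus $v_2\le4/3$ and $k\ge k_0$. Moreover $m_2<0$, and $m_1\le B+\ell(B)\le B+1$. It follows that $\tau(\nu)\le(1-k_0)(B+1)<B$.

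The remaining pairs $(B,\nu)$, with $B_1\le B\le1/k_0$, form a compact set. On it $\tau$ converges uniformly to its untruncated version, so the strict inequality persists for large $R$. ∎

From now on, $R$ is fixed and large.

### 4.2. The perturbation

The idea is to make the offset respond to the first coordinate of $u$, and to make a nonzero offset push $u$ along the second coordinate. The first effect is produced by changing only the regional variances, so it needs $\kappa>0$.

For a polynomial $\varphi$ in $\|x\|^2$, let
$$I_j(\varphi)=\pi_0(\varphi\,x_1^{j+1}\mathbb 1_{x_1>0}),\qquad j=0,1,2.$$
Up to positive constants, these are the integrals of $\varphi$ against $r^{d+j}e^{-r^2/2}\,dr$ on $[0,R]$. Even polynomials are dense in $C[0,R]$, so the three functionals are linearly independent. Their values can therefore be prescribed freely.

Given two such polynomials and a symmetric matrix $Q$, define
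$$\pi_\eta(x)=\pi_0(x)\big[1+\eta\{\varphi_1x_1+\varphi_2x_2\}+\eta^2\{x^TQx-\pi_0(x^TQx)\}\big].\tag{7}$$
For small $\eta$ this is a target. It is strongly log-concave, since the Hessian of its logarithm is $-I+O(\eta)$.

Let $F_\eta$ be its map $F$. Let $T_\eta(u,b)$ be the offset of $\mathcal H(F_\eta(u,b))$, and put
$$N_\eta(u,b)=\Pi_u\int_{\mathcal S_1(u,b)}x\,\pi_\eta(x)\,dx.$$
All three are smooth in $(u,b,\eta)$ for $|b|<R$ and small $\eta$. We write $e_1,\dots,e_d$ for the standard basis.

**Lemma 5.** *For every symmetric matrix $D$, one can choose $\varphi_1,\varphi_2,Q$ so that $\pi_\eta$ has mean zero and, uniformly in $u$ as $(b,\eta)\to0$,*
$$T_\eta(u,b)=\gamma b+(1-\gamma)\eta u_1+O(b^2+\eta^2),\tag{8}$$
$$N_\eta(u,b)=h\,\Pi_u\{2\eta b\,e_2+\eta^2(D-e_1e_2^T-e_2e_1^T)u\}+O(|\eta|b^2+\eta^2|b|).\tag{9}$$

*Proof.* We require $I_1(\varphi_1)=I_1(\varphi_2)=0$, which makes the mean zero.

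Consider the frontier $(u,0)$. The two regions have masses $1/2\pm\eta w'$ and first moments $\pm hu+O(\eta^2)$. The integrals of $(u^Tx)^2$ over them are $\pi_0(x_1^2)/2\pm\eta s'+O(\eta^2)$. Here
$$w'=I_0(\varphi_1)u_1+I_0(\varphi_2)u_2,\qquad s'=I_2(\varphi_1)u_1+I_2(\varphi_2)u_2.$$
The new normal is $u+O(\eta^2)$. Since $u$ is an eigenvector of $C_i$ when $\eta=0$, we have $\sigma_i^2=u^TC_iu+\epsilon+O(\eta^2)$. Hence
$$T_\eta(u,0)=\eta(c_0w'+c_2s')+O(\eta^2),$$
where the real numbers $c_0,c_2$ depend neither on $u$ nor on the perturbation.

To find $c_2$, take $w'=0$. To first order, the means are $\pm2hu$ and $\sigma_i^2=\sigma^2\pm2\eta s'$, where $\sigma^2$ is the unperturbed value. Formula (5) gives $c_2=-2\kappa h/\sigma^2\ne0$. We obtain (8) by choosing
$$(I_0,I_2)(\varphi_1)=\big(0,\ (1-\gamma)/c_2\big),\qquad(I_0,I_2)(\varphi_2)=\big(-2h,\ 2hc_0/c_2\big).$$

Splitting $x$ along $u$ and $u^\perp$ gives the exact formula
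$$N_\eta(u,b)=\Pi_u\{\eta G_1(b)e_1+\eta G_2(b)e_2+2\eta^2G(b)Qu\},$$
where $G_i(b)=\pi_0(\varphi_ix_2^2\mathbb 1_{x_1\ge b})$ and $G(b)=\pi_0(x_1x_2^2\mathbb 1_{x_1\ge b})$. We have $G_i(0)=I_1(\varphi_i)=0$. Spherical symmetry also gives
$$\pi_0(\varphi_ix_2\mathbb 1_{x_1\cos\theta+x_2\sin\theta\ge0})=I_0(\varphi_i)\sin\theta.$$
Differentiating at $\theta=0$ yields $\int_{x_1=0}\varphi_ix_2^2\pi_0=I_0(\varphi_i)$, that is, $G_i'(0)=-I_0(\varphi_i)$. So $G_1(b)=O(b^2)$ and $G_2(b)=2hb+O(b^2)$.

Finally $G(0)>0$, and the choice $2G(0)Q=h(D-e_1e_2^T-e_2e_1^T)$ gives (9). ∎

Let $J=e_2e_1^T-e_1e_2^T$. Suppose that $b$ and $\eta$ are small and $b=T_\eta(u,b)+O(\eta^2)$. Then (8) gives $b=\eta u_1+O(\eta^2)$, and (9) becomes
$$N_\eta(u,b)=h\eta^2\,\Pi_u(J+D)u+O(\eta^3).\tag{10}$$
The antisymmetric term $J$ drives the rotation.

## 5. ROTATION

We use three known results, in the following special cases.

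1. *Persistence of an attracting manifold* (Fenichel [1971]; Fenichel [1979], Theorem 9.1). Let $L_\eta$ be a smooth family of vector fields, and let $\mathcal M_0$ be a compact boundaryless manifold of zeros of $L_0$. Suppose that, on $\mathcal M_0$, all but $\dim\mathcal M_0$ eigenvalues of the Jacobian have negative real parts. For every small neighbourhood $U$ of $\mathcal M_0$ and all small enough $\eta$, the largest invariant subset of $U$ is the image $\mathcal M_\eta$ of an embedding of $\mathcal M_0$. The embedding is jointly $C^4$ in the point and $\eta$, and is the identity at $\eta=0$.

2. *Limit sets* (Benaïm [1999], Section 4, Theorem 5.7 and Proposition 6.4). Let $L$ be a smooth, compactly supported vector field, and let a bounded sequence satisfy
$$z_{t+1}-z_t=\frac{L(z_t)+\xi_{t+1}+r_{t+1}}{t+1},\tag{11}$$
with bounded martingale differences $\xi_t$ and adapted $r_t\to0$. Almost surely, $z_t$ tracks the flow of $L$ in the time scale $\log t$, with vanishing error on windows of any fixed length. Its limit set is compact, connected and invariant. Suppose this set lies in a compact invariant set carrying a continuous function that takes finitely many values on a compact invariant subset, and strictly decreases along all other orbits. Then the limit set lies in that subset.

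3. *Avoidance of unstable zeros* (Raimond and Tarrès [2023], Theorem 2.2.4). Suppose further that, almost surely, $\sum\|r_t\|^2<\infty$ and the conditional covariance of $\xi_t$ is eventually at least $cI$. Then $z_t$ has probability zero of converging to a given zero of $L$ whose Jacobian has an eigenvalue with positive real part.

**Theorem 1.** *Let $d\ge2$, $\epsilon>0$ and $\kappa\in(0,1]$, and let $R$ be sufficiently large. Let $\pi_\eta$ be given by Lemma 5 with $D=-\mathrm{diag}(0,0,1,2,\dots,d-2)$. For every sufficiently small $\eta>0$ there is a number $\omega=\eta^2+O(\eta^3)$ with the following property. For all $s_d>0$, $\beta\in(0,1)$, $\delta\in(0,1/2]$ and every initialization, there are almost surely real numbers $\theta_t$ such that*
$$u(t)-(\cos\theta_t,\sin\theta_t,0,\dots,0)^T\to0,\qquad\theta_{t+1}-\theta_t\to0,\qquad\frac{\theta_t}{\log t}\to\omega.$$

*Proof.* Let $\mathcal M_0=\{F_0(u,0):\|u\|=1\}$ and $L_\eta(Z)=F_\eta(\mathcal H(Z))-Z$.

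*Step 1: the moments approach $\mathcal M_0$.* We show that, for any neighbourhood of $\mathcal M_0$ and all small $\eta$, the sequence $Z_t$ almost surely stays in that neighbourhood eventually. The estimates of this step hold at all sufficiently large times. Their constants depend only on $d,\epsilon,\kappa,R$, and on a ratio $\Lambda$ where indicated.

Lemma 3 gives $\|V(n)\|\ge cn$. By (4) and (7),
$$V(n)=\sum_{t<n}h_{\pi_0}(H_t)\,u(t)+O(\eta n).\tag{12}$$
Let $m\le n$ be the last update time; it tends to infinity with $n$. Then $V(m)$ and all the terms in (12) with $t\ge m$ are positive multiples of $u(n)$. Hence $u(n)=V(n)/\|V(n)\|+O(\eta)$.

Substitute this in (12). Fix $\Lambda>1$, take any large $m$, and let $\Pi$ be the projection onto $V(m)^\perp$. For $m\le n\le\Lambda m$,
$$\|\Pi V(n)\|\le C\Lambda\eta m+C\sum_{m\le t<n}\frac{\|\Pi V(t)\|}t.$$
Gronwall's inequality gives $\|\Pi V(n)\|\le C_\Lambda\eta m$. The direction of $V(t)$ has increments $O(1/t)$, so for small $\eta$ it cannot reverse within this window. Therefore $\|u(n)-u(m)\|\le C_\Lambda\eta$.

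Let $B=\limsup|b(t)|\le b_*$. In (4), the times $t<n/\Lambda$ contribute $O(1/\Lambda)$. It follows that $Z_n$ is within $C/\Lambda+C_\Lambda\eta$ of $\int F_0(u(n),s)\nu_n(ds)$, for some probability measure $\nu_n$ on $[-B,B]$.

All such mixtures lie in a fixed compact subset of the domain of $\mathcal H$. The offset is constant between update times, so for large $\Lambda$ and small $\eta$,
$$B\le\max_{\nu\text{ on }[-B,B]}|\tau(\nu)|+C/\Lambda+C_\Lambda\eta.$$
Fix $B_0>0$. By Lemma 4 and compactness, $B-\max_\nu|\tau(\nu)|$ has a positive lower bound for $B\in[B_0,b_*]$. Choosing $\Lambda$ large and then $\eta$ small therefore forces $B<B_0$. As $B_0$ is arbitrary, the claim follows.

*Step 2: the mean dynamics.* We have $\mathcal H(F_0(u,b))=(u,\tau(b))$. At $b=0$, the derivative of this map has the eigenvalues 1 ($d-1$ times) and $\gamma$. These are also the nonzero eigenvalues of the derivative of $F_0\circ\mathcal H$ on $\mathcal M_0$. So the Jacobian of $L_0$ has $d-1$ zero eigenvalues, and its others are $\gamma-1$ and $-1$. Result 1 gives an invariant sphere $\mathcal M_\eta\subset U$. We parametrize it by the normal $u$ of $\mathcal H(Z)=(u,b)$.

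Along the flow, the sum of the two blocks of $Z$ relaxes exponentially to the moments of $\pi_\eta$. On the compact invariant set $\mathcal M_\eta$ it must therefore equal them. In particular, the overall mean is zero. Thus $u=y/\|y\|$, where $y$ is the first moment of region 1, and
$$\dot u=N_\eta(u,b)/\|y\|.$$

On $\mathcal M_\eta$ we have $b=O(\eta)$ and $\|y\|=h+O(\eta)$. By (9), $\dot u=O(\eta^2)$, and so $\dot Z=O(\eta^2)$. This means that $Z=F_\eta(u,b)+O(\eta^2)$, whence $b=T_\eta(u,b)+O(\eta^2)$. Now (10) gives
$$\dot u=\eta^2\{\Pi_u(J+D)u+\eta E(u,\eta)\},\tag{13}$$
where $E$ is $C^1$ by Taylor's theorem.

The field $L_\eta$ commutes with the exchange of the two regions, and with each reflection $x_j\mapsto-x_j$, $j\ge3$. Taking $U$ symmetric, we see that $\mathcal M_\eta$ and (13) inherit these symmetries. The exchange acts by $u\mapsto-u$, so (13) also commutes with $(u_1,u_2)\mapsto(-u_1,-u_2)$. Consequently
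$$E_j=O(|u_j|)\quad(j\ge3),\qquad(E_1,E_2)=O(\|(u_1,u_2)\|).$$

Put $p_0=u_1^2+u_2^2$, $p_j=u_{j+2}^2$ for $1\le j\le d-2$, and $W=\sum_jjp_j$. Then $\dot p_j=2\eta^2p_j(W-j+O(\eta))$. Since $\sum_j\dot p_j=0$,
$$\dot W=-\eta^2\sum_{j,l}p_jp_l\,(j-l)\,(j-l+O(\eta)).$$
For small $\eta$, the function $W$ thus strictly decreases, except on the invariant circle $\mathcal C=\{p_0=1\}$ and at the zeros $\pm e_j$, $j\ge3$.

On $\mathcal C$, the angle satisfies $\dot\theta=\eta^2+O(\eta^3)$. So $\mathcal C$ is a periodic orbit, and we let $\omega$ be its mean angular velocity. At $\pm e_j$, the linearization of $\Pi_u(J+D)u$ has the eigenvalues $j-2\pm i$ among others. For small $\eta$, the Jacobian of $L_\eta$ at the corresponding zero therefore has an eigenvalue with positive real part.

*Step 3: the sampler follows the periodic orbit.* On $\mathcal M_0$ we have $\|a\|=4h>1$. By Step 1, $Z_t$ eventually stays in a compact subset of $U$ on which $\|a\|>\delta$. Then $H_t=\mathcal H(Z_t)$, and its increments are $O(1/t)$.

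Apply Lemma 2 to $\Phi(H_t,\cdot)$, and put $z_t=Z_t-A_t/t$. By Lemma 1, $z_t-Z_t=O(t^{-3/4})$. Since $tz_t=\sum_{s<t}\{F_\eta(H_s)+\xi_{s+1}\}$, recursion (11) holds in $\mathcal A$ with $r_t=O(t^{-3/4})$. Here $L$ is $L_\eta$, cut off smoothly outside $U$.

By Result 2, the limit set lies in $\mathcal M_\eta$. By the same result applied to $W$, it is contained in the periodic orbit or is one of the unstable zeros.

To exclude the zeros, let $\zeta$ be a unit vector parallel to $\mathcal A$, and put $g_t=\langle\zeta,\Phi(H_t,\cdot)\rangle$. Since $P_t(x,\cdot)\ge c\pi_\eta$ and $I-P_t$ has norm at most 2 on $L^2(\pi_\eta)$,
$$\mathrm{Var}(\langle\zeta,\xi_{t+1}\rangle\mid\mathcal F_t)\ge c\,\mathrm{Var}_{\pi_\eta}(\hat g_t)\ge\tfrac c4\,\mathrm{Var}_{\pi_\eta}(g_t).$$
Both regions have interior points, so the values of $\Phi(H,\cdot)$ on any set of full measure affinely span $\mathcal A$. The last variance is therefore positive. By compactness, it is bounded below uniformly in $\zeta$ and in large $t$. Result 3 now excludes the unstable zeros.

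Thus $Z_t$ approaches the periodic orbit. Let $\theta_t$ be the angle of the first two coordinates of $u(t)$, lifted so that its increments tend to zero. By Result 2, it gains one full turn, up to $o(1)$, each time $\log t$ increases by the period. Hence $\theta_t/\log t\to\omega$. ∎

## 6. FAILURE OF THE CENTRAL LIMIT THEOREM

Each half of a spherical target is narrower across the frontier than along it. The regional proposals therefore turn with the frontier, and the Monte Carlo variance changes as they do.

**Theorem 2.** *In the setting of Theorem 1, fix also $s_d$ and $\beta$. There is a polynomial $f$ such that, for every sufficiently small $\eta>0$, every $\delta\in(0,1/2]$ and every initialization,*
$$S_n=\frac1{\sqrt n}\sum_{t=1}^n\{f(X_t)-\pi_\eta(f)\}$$
*does not converge in distribution to a normal law, degenerate or not.*

*Proof.* Let $C_0$ be the covariance of $\pi_0$. On either side of $(u,0)$, the conditional covariance is $C_0-4h^2uu^T$. Let $P^u$ be the Metropolis kernel for $\pi_0$ with increment law
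$$(1-\beta)\,\mathcal N\big(0,s_d(C_0-4h^2uu^T+\epsilon I)\big)+\beta\,\mathcal N\big(0,s_d(C_0+\epsilon I)\big).$$
With $\bar f=f-\pi_0(f)$, its asymptotic variance is
$$\varsigma^2(u)=2\pi_0\big(\bar f\,(I-P^u)^{-1}\bar f\big)-\pi_0(\bar f^2).$$
This is Lipschitz in $u$, by the resolvent identity and uniform minorization.

Suppose that $\varsigma^2(e_1)=\varsigma^2(e_2)$ for every polynomial. By density and polarization, the self-adjoint operators $P^{e_1}$ and $P^{e_2}$ would coincide. They do not, because their increment densities differ near the origin. We may thus fix a polynomial $f$ for which $\varsigma^2$ is not constant on $\mathcal C$.

Apply Lemma 2 with $g_t=f$. By Step 3 above and Lemma 1, $S_n=n^{-1/2}\sum_{t<n}\xi_{t+1}+o(1)$ almost surely. The conditional variance of $\xi_{t+1}$ is $v_t(X_t)$, where $v_t=P_t(\hat g_t^2)-(P_t\hat g_t)^2$.

By (3), applying $P_t$ preserves regularity, and so does taking products. Hence $(v_t)$ is regular. Lemma 2, together with $\sum_{t\le n}|v_t-v_{t-1}|(X_t)\le CK_n$, gives
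$$\sum_{t<n}\{v_t(X_t)-\pi_\eta(v_t)\}=o(n).\tag{14}$$
The number $\pi_\eta(v_t)$ is the asymptotic variance of $f$ under $P_t$.

For large $t$, the point $Z_t$ is within $O(\eta)$ of $F_0(u(t),0)$. Whatever the weights $\lambda_{i,j}(t)$, the kernels $P_t$ and $P^{u(t)}$ are then uniformly within $O(\eta)$ in total variation. The resolvent identity gives $\pi_\eta(v_t)=\varsigma^2(u(t))+O(\eta)$. Here and below, the constants multiplying $\eta$ depend neither on $\delta$ nor on the initialization.

Let $m=\lfloor\eta^2n\rfloor$. By (13) and Result 2, for $m\le t\le n$,
$$\|u(t)-u(m)\|\le C\eta^2\log(1/\eta)+o(1).$$
Together with (14), this gives, almost surely,
$$\limsup_n\Big|\frac1n\sum_{m\le t<n}v_t(X_t)-\varsigma^2(u(m))\Big|\le C\eta.\tag{15}$$

Fix $z\in\{1,\sqrt2\}$. The variable $\exp\{iz\xi_{t+1}/\sqrt n+z^2v_t(X_t)/(2n)\}$ has conditional mean $1+O(n^{-3/2})$ given $\mathcal F_t$. The partial products over $m\le t<n$ are bounded, so the full product has conditional mean $1+O(n^{-1/2})$ given $\mathcal F_m$.

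Put $\psi=e^{-\varsigma^2/2}$. Multiply the product by $\psi(u(m))^{z^2}$, take expectations and use (15). The first $m$ martingale differences contribute at most $C\eta+o(1)$ to $S_n$ in $L^2$. We obtain
$$\limsup_n\big|\mathbb E\,e^{izS_n}-\mathbb E\,\psi(u(m))^{z^2}\big|\le C\eta.$$

Suppose that $S_n$ has a normal limit with variance $\sigma^2\ge0$, and let $y=e^{-\sigma^2/2}$. Then $|\mathbb Ee^{izS_n}|\to y^{z^2}$. Since $m$ runs through all large integers, the two values of $z$ give
$$\limsup_m\mathbb E\{\psi(u(m))-y\}^2\le C\eta.\tag{16}$$

On the other hand, by Result 2,
$$\frac1{\log N}\sum_{m\le N}\frac{\{\psi(u(m))-y\}^2}m$$
converges almost surely to the time average of $(\psi-y)^2$ over the periodic orbit. The speed on that orbit is constant up to a factor $1+O(\eta)$. The average is therefore at least half the variance of $\psi$ under the uniform law on $\mathcal C$, which is positive and independent of $\eta$. By bounded convergence, this contradicts (16) for small $\eta$. ∎

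## 7. SELF-CONSISTENT FRONTIERS

### 7.1. Parity of the dimension

For $d\ge3$, the targets of Theorem 1 have equilibria, which the sampler avoids. Whether an equilibrium must exist at all depends on the parity of $d$.

**Theorem 3.** *Let $d\ge2$ and $\epsilon>0$.*

*(a) If $d$ is odd, then for all $R>0$ and $\kappa\in[0,1]$, every target has a self-consistent frontier.*

*(b) If $d$ is even, $\kappa\in(0,1]$ and $R$ is sufficiently large, there is a set $\mathcal U$ of targets none of which has a self-consistent frontier. It is open among targets for the weak topology, and contains strongly log-concave densities converging uniformly to $\pi_0$. For every target in $\mathcal U$, all $s_d$, $\beta$, $\delta\le1/2$ and every initialization, $H_t$ almost surely fails to converge.*

*Proof.* (a) Let $a(H)$ be the difference of the conditional means of $\pi$, and let $T(H)$ be the offset of $\mathcal H(F(H))$. Since $u^Ta(H)>0$, the self-consistent frontiers are exactly the zeros of the continuous tangent vector field
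$$(u,b)\mapsto\big(\Pi_ua(H),\ T(H)-b\big).$$
By (2), $|T|\le b_*$. For $b_*<b'<R$, the field therefore points inward along the boundary of $\{\|u\|=1\}\times[-b',b']$. This manifold has Euler characteristic 2 when $d$ is odd. The Poincaré-Hopf theorem gives a zero.

(b) Use Lemma 5 with $D_{j,l}=1$ if $|j-l|=2$, and $D_{j,l}=0$ otherwise. Then $J+D$ has no real eigenvalue. Indeed, in the coordinates $z_j=x_{2j-1}+ix_{2j}$, the equation for a real eigenvalue $\lambda$ reads
$$z_{j-1}+z_{j+1}+iz_1\mathbb 1_{j=1}=\lambda z_j,\qquad z_0=z_{d/2+1}=0.$$
Multiply by $\bar z_j$, sum over $j$ and take imaginary parts. This gives $z_1=0$, and the recursion then gives $z=0$. Hence $\|\Pi_u(J+D)u\|\ge c$ on the unit sphere.

Suppose that $\pi_\eta$ had self-consistent frontiers along a sequence $\eta\downarrow0$. Their offsets satisfy $|b|\le b_*$, and any limit solves $\tau(b)=b$. By Lemma 4, they tend to zero. Then (10) shows that $N_\eta\ne0$ for small $\eta$. But $\pi_\eta$ has mean zero, so $\Pi_ua(H)$ is a positive multiple of $N_\eta$, a contradiction.

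Let $\mathcal U$ consist of the targets with $\delta_\pi>1/2$ and no self-consistent frontier. It contains $\pi_\eta$ for all small $\eta>0$. Hyperplanes are null sets, so $F(H)$ is jointly continuous in $H$ and in the target, for the weak topology. The numbers $\delta_\pi$ and $b_*$ are continuous as well. Since self-consistent frontiers satisfy $|b|\le b_*$, compactness shows that $\mathcal U$ is open.

Finally, let $\pi\in\mathcal U$, and suppose that $H_t\to H$. By Lemma 3, $H$ is a frontier, and (4) gives $Z_t\to F(H)$. Passing to the limit along the update times gives $H=\mathcal H(F(H))$, which is impossible. ∎

**Remark 1.** *The set $\mathcal U$ contains multimodal targets. Approximate $\pi_\eta$ weakly by a finitely supported law in the interior of $\mathcal S$, and replace its atoms by spherical normals. For all small enough variances, the resulting mixture, restricted to $\mathcal S$, lies in $\mathcal U$. Its modes can thus be arbitrarily many standard deviations apart.*

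### 7.2. The midpoint rule

The assumption $\kappa>0$ in Theorems 1 and 3(b) cannot be removed.

**Theorem 4.** *Let $\kappa=0$, let $\pi$ be any target, and let $\delta<\min\{\delta_\pi,4h_*\}$. Almost surely, every limit point of $(H_t)$ is self-consistent, and $\max_{t\le s\le2t}\|H_s-H_t\|\to0$.*

*Proof.* By Lemma 3, eventually $\|a(t)\|\ge4\|V(t)\|/t>\delta$, and $w(t)$ stays away from 0 and 1. Thus $H_t=\mathcal H(Z_t)$ for large $t$, with increments $O(1/t)$. Put $\bar Z_t=t^{-1}\sum_{s<t}F(H_s)$. Lemmas 1 and 2 and Azuma's inequality give $Z_t-\bar Z_t=O(t^{-1/3})$.

Each $\bar Z_t$ is the pair of moments of $\chi\pi$ and $(1-\chi)\pi$, for some function $0\le\chi\le1$. By weak compactness, so is each limit point.

Following MacQueen [1967], consider the two-means criterion, in the form $\Psi(Z)=w\|\bar x_1\|^2+(1-w)\|\bar x_2\|^2$. Let $G(Z)$ be its derivative in the direction $F(\mathcal H(Z))-Z$. For $Z$ of the above form, with $\mathcal H(Z)=(u,b)$, differentiation gives
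$$G(Z)=2\|a\|\int(u^Tx-b)\,(\mathbb 1_{u^Tx\ge b}-\chi(x))\,\pi(x)\,dx.$$
The integrand is nonnegative, and $G(Z)=0$ only if $Z=F(\mathcal H(Z))$. Moreover,
$$\Psi(\bar Z_{t+1})-\Psi(\bar Z_t)=\frac{G(\bar Z_t)}{t+1}+O(t^{-4/3}).$$
As $\Psi$ is bounded, $\sum_tG(\bar Z_t)/t<\infty$. The sequence $G(\bar Z_t)$ has increments $O(1/t)$, so it tends to zero.

Every limit point of $Z_t$ is therefore fixed by $F\circ\mathcal H$, which proves the first claim. It also follows that $\bar Z_{t+1}-\bar Z_t=o(1/t)$, which proves the second. ∎

## 8. DISCUSSION

The angle between consecutive OPRA frontiers tends to zero, but this cannot be improved to convergence, even for strongly log-concave targets close to a spherical normal. The total movement up to time $t$ is always $O(\log t)$, and this order is attained in every dimension $d\ge2$. The strong law for bounded functions holds by Lemmas 1 and 2, but the CLT can fail. In even dimension the obstruction can lie in the partitioning rule itself, since there may be no equilibrium for any schedule of updates to find.

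These results are asymptotic, and do not conflict with the simulations of Grenon-Godbout and Bédard. Our targets depend on $\epsilon$ and $\kappa$, and the rotation is slow: one turn multiplies the run length by $\exp(\Theta(\eta^{-2}))$. A frontier can thus look stable throughout a long run without having a limit. Theorem 2 does not rule out a non-normal limit, or a CLT with a random normalization. We also do not know whether rotation can occur for a mixture of only two normal components.
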